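# A sharp consistency threshold for adjusted empirical likelihood variable selection in log-linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood of an over-constrained submodel need not exist, so adjusted versions are used in its place. We determine their behaviour under false submodels. The setting is log-linear regression with an intercept, unrestricted coefficients, second moment conditions, and a fixed number of covariates whose density is log-concave up to bounded factors. For every false submodel with at least two covariates, the profile adjusted empirical likelihood ratio with adjustment level $a_n$ is asymptotic to $2\log(n/a_n)$, the cost of discarding one observation. The balanced adjustment gives $\log n$, and the continuously updated GMM statistic tends to 1. A sharp penalty threshold for selection consistency follows. With the usual adjustment and normal covariates, the empirical likelihood BIC is consistent if and only if at most three covariates are relevant. With five or more, its probability of correct selection tends to zero. This disproves the consistency assertion of Variyath, Chen and Abraham (2010). Under a local third moment condition, clipping the residuals in the usual adjustment restores consistency for every continuous, strictly increasing mean function.

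*Keywords:* Adjusted empirical likelihood; Continuous updating; Convex hull; Variable selection

## 1. Introduction

Empirical likelihood allows likelihood-type inference in models specified only by estimating functions (Owen, 1990, 2001; Qin and Lawless, 1994). It is defined only when zero lies in the convex hull of their observed values. This is troublesome in variable selection, where a submodel has fewer parameters than equations.

Three well-known statistics avoid the restriction:

- the adjusted empirical likelihood (Chen et al., 2008; Liu and Chen, 2010);
- its balanced version (Emerson and Owen, 2009);
- the Euclidean likelihood, which is equivalent to continuously updated GMM (Hansen et al., 1996; Antoine et al., 2007).

Near the true parameter, all three agree with empirical likelihood to first order.

Variyath et al. (2010) built two information criteria, EAIC and EBIC, on the adjusted empirical likelihood. Their Theorem 3 asserts that EBIC is consistent. Its proof bounds the statistic below by a multiple of $n^{1/3}\log n$ at each fixed false parameter, and then applies that bound to the infimum over a false submodel. The second step needs uniformity over the whole submodel.

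Existing global results do not supply this uniformity. The theory of generalized empirical likelihood uses compact parameter sets and integrable envelopes (Hong et al., 2003; Newey and Smith, 2004). Chen et al. (2022) replace the infimum by a plug-in estimate. Ghosh and Chaudhuri (2019) study the unadjusted statistic at a fixed false parameter. The closest work is Liang and Chen (2023), who prove global consistency of the unadjusted estimator on unbounded parameter sets when a rescaled estimating function stabilizes at infinity. It is also known that the adjusted ratio has a ceiling, of order $n/a_n$ for the usual $a_n$ (Emerson and Owen, 2009), and that continuous updating can give extreme estimates in finite samples (Hansen et al., 1996). That ceiling is far above the BIC penalty.

We show that uniformity fails in log-linear regression, the main example of Variyath et al. (2010), and we find the correct asymptotics. For log-concave designs, with probability tending to one, any submodel with two covariates solves all the weighted estimating equations once a single observation receives a slightly negative weight and a bounded number of others are reweighted. Each of the three statistics permits such a weight. Its value on a false submodel with at least two covariates is therefore, to first order, the price of that one weight, however large the omitted effects are.

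The proof finds a prescribed configuration of points in one of many caps of probability $1/n$. This device comes from the theory of random polytopes (Bárány and Larman, 1988; Reitzner, 2005; Bárány and Vu, 2007).

Section 2 expresses the statistics in terms of signed weights. Section 3 states the limit theorems and the selection threshold. Section 4 considers computation and gives a repaired adjustment. Section 5 contains examples, including one with a compact parameter set, and Section 6 concludes.

## 2. Empirical likelihood based information criteria

### 2.1. Model and estimating functions

Let $(y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(y,X)$, where $X\in\mathbb R^p$ and $p\ge2$ is fixed. Put $x=(1,X^T)^T$, $P=p+1$ and
$$g_i(\beta)=x_i\{y_i-\mu(x_i^T\beta)\},\qquad \beta\in\mathbb R^P,$$
where $\mu:\mathbb R\to\mathbb R$ is continuous and strictly increasing. We use two conditions.

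**(A)** $E|x|^2$ and $E|xy|^2$ are finite. For some $\beta_0$, $g_1(\beta_0)$ has mean zero and a finite, positive definite covariance matrix.

**(B)** $\mu=\exp$, and $X$ has a density $f$ with $cf_0\le f\le Cf_0$ for a log-concave density $f_0$ and positive constants $c,C$.

By monotonicity, $\beta_0$ is the only root of $Eg_1(\beta)=0$. Condition (B) covers every nonsingular normal design, and every density bounded above and away from zero on a convex body. No distribution or variance function is imposed on $y$.

### 2.2. Adjustments and signed weights

Let $\phi(w)=w-1-\log w$, and let $\bar g$ be the mean of the $g_i=g_i(\beta)$. The empirical log-likelihood ratio is
$$W(\beta)=\inf\Big\{2\sum_{i=1}^n\phi(w_i):w_i>0,\ \sum_{i=1}^n w_ig_i=0\Big\}.$$
The usual normalization of the weights can be omitted, because minimizing over a common scale factor restores it. We call the minimand the *cost* of the weights.

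The adjusted version appends the pseudo-observation $-a_n\bar g$. Writing $w_0$ for its weight gives
$$W^*(\beta)=\inf\Big\{2\sum_{i=0}^n\phi(w_i):w_i>0,\ \sum_{i=1}^n(w_i-t)g_i=0,\ t=a_nw_0/n\Big\}.\tag{1}$$
The effective weights $q_i=w_i-t$ can be negative. Throughout, $a_n>0$ is nonrandom and satisfies
$$a_n=o(n^{1/2}),\qquad L_n:=\log(n/a_n)=o(n^{1/2}).$$
We call the adjustment *usual* if $\log a_n=o(\log n)$. This includes constants and the choice $\max(1,\tfrac12\log n)$ of Chen et al. (2008).

The continuously updated statistic is
$$Q(\beta)=\min\Big\{\sum(q_i-1)^2:\sum q_ig_i=0\Big\}=n\bar g^T\Big(n^{-1}\sum g_ig_i^T\Big)^{+}\bar g,$$
where $+$ denotes the Moore–Penrose inverse. The Euclidean likelihood ratio is $Q/(1-Q/n)$.

The balanced statistic $W^b$ is the empirical log-likelihood ratio after appending $-b\bar g$ and $(2+b)\bar g$. Here $b=\sigma\{(n-Q)/Q\}^{1/2}$ for a fixed $\sigma>0$, and $W^b=0$ if $Q=0$. When the sample covariance matrix $S$ of the $g_i$ is invertible, $b=\sigma(\bar g^TS^{-1}\bar g)^{-1/2}$.

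### 2.3. Information criteria

For $s\subset\{1,\dots,p\}$, let $\Theta_s$ be the set of $\beta$ whose slopes vanish outside $s$. The intercept is always retained. Let $s_0$ index the nonzero slopes of $\beta_0$, and put $d=|s_0|$. A submodel is *false* if it does not contain $s_0$.

Write $W^*(s)=\inf_{\Theta_s}W^*(\beta)$, and likewise for the other statistics. The selected model $\hat s$ minimizes
$$IC(s)=W^*(s)+\lambda_n|s|.$$
EBIC is the case $\lambda_n=\log n$. Consistency means $\Pr(\hat s=s_0)\to1$.

## 3. Asymptotic properties

The theorems are proved in the appendix. The first concerns the estimating equations themselves.

**Theorem 1.** *Assume (A) and (B). Fix $\eta\in(0,1)$ and a nonempty $s$. Consider the event that, for every $\kappa\in(0,1/2]$, there are $\beta\in\Theta_s$ and $q\in\mathbb R^n$ with $\sum q_ig_i(\beta)=0$ such that*

- *one $q_i$ lies in $[-\kappa,0)$;*
- *$p$ others lie in $[\kappa^\eta,1+\eta]$;*
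- *the remaining $n-P$ equal $1$.*

*Its probability tends to one if $|s|\ge2$, and has a positive lower limit if $|s|=1$.*

Away from $\beta_0$, every solution of moderate cost must use a negative weight. This gives matching upper and lower bounds.

**Theorem 2.** *Assume (A) and (B), and let $s$ be false with $|s|\ge2$. Then, in probability,*
$$\frac{W^*(s)}{2\log(n/a_n)}\to1,\qquad \frac{W^b(s)}{\log n}\to1,\qquad Q(s)\to1,$$
*whereas $\Pr\{W(s)\ge n^{1/2}\}\to1$. The bound $Q(s)\le1+o_p(1)$ also holds for true submodels with $|s|\ge2$.*

In this setting, the over-identification test that compares $Q(s)$ with a $\chi^2_{p-|s|}$ quantile has power tending to zero at every level below $0.3$.

**Theorem 3.** *Assume (A) and (B), with $d\ge2$. Suppose $\lambda_n\to\infty$ and $\lambda_n/(2L_n)\to\theta\in[0,\infty]$.*

(i) *If $(d-1)\theta<1$, the criterion is consistent.*

(ii) *If $(d-1)\theta>1$, then $\liminf\Pr(\hat s\text{ is false})>0$.*

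(iii) *If $d\ge3$ and $(d-2)\theta>1$, then $\Pr(|\hat s|\le2)\to1$. In particular, $\Pr(\hat s=s_0)\to0$.*

*A diverging penalty is consistent in all models satisfying (A) and (B) if and only if $\lambda_n=o(L_n)$.*

Thus EBIC is consistent in all these models only if $a_n$ tends to zero faster than every power of $n$. A usual adjustment has $\theta=1/2$. EBIC is then inconsistent for $d\ge4$, and for $d\ge5$ it retains at most two covariates with probability tending to one.

The boundary case $d=3$ depends on the submodels with one covariate. For normal designs these have a random limit, which we now define. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Independently, let $Z_1,Z_2,\dots$ be independent $N(0,I_{p-1})$ vectors. In $\mathbb R^P$ put
$$G_i=\log\Gamma_i,\qquad v_i=(1,G_i,Z_i),\qquad e=(0,1,0,\dots,0).$$
Call a pair $1\le j\le m$ *feasible* if $e=\sum_{i\le m}\nu_iv_i$ for some coefficients with $\nu_i\ge0$ when $i>j$. Define
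$$D=\inf_{(j,m)\text{ feasible}}\Big\{j+\sum_{i=j+1}^m\frac{G_m-G_i}{G_m-G_j}\Big\}.\tag{2}$$

**Theorem 4.** *Assume (A), $\mu=\exp$, a nonsingular normal $X$ and a usual adjustment. Then $1<D\le P$ almost surely, and $\pi:=\Pr(D<3/2)\in(0,1)$.*

(i) *If $d\ge2$, the variables $W^*(\{k\})/(2\log n)$, $k=1,\dots,p$, converge jointly in distribution to independent copies of $\min(D,D')$, where $D'$ is an independent copy of $D$.*

(ii) *EBIC is consistent if and only if $d\le3$.*

(iii) *If $d\ge4$, then for every $k$ the EBIC choice satisfies*
$$\Pr(\hat s=\{k\})\to\{1-(1-\pi)^{2p}\}/p.$$

The limit in (i) depends only on $p$. By (iii), an irrelevant covariate is asymptotically as likely to be selected alone as the strongest relevant one.

## 4. Numerical consideration

A logarithmic bound already holds in finite samples. Let $\mu=\exp$ and $a_n<n$. Suppose that the $P$ largest values of some covariate in $s$ are strictly above its other values, and that the corresponding $x_i$ are linearly independent. Then
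$$W^*(s)\le2P\log(n/a_n).\tag{3}$$

To see this, let the linear predictor vanish at a point in the gap, and send its slope to infinity. The $P$ largest fitted means diverge and the others tend to zero. Give the other observations weight $q_i=1$. The equation $\sum q_ig_i=0$ then determines the remaining $P$ weights, and they tend to zero. In (1) take
$$w_0=1,\qquad t=a_n/n,\qquad w_i=t+(1-t)q_i.\tag{4}$$
The cost tends to $2P\phi(t)\le2PL_n$, which proves (3).

A local search started at an ordinary regression fit can miss such parameter values. It would then report a different quantity from $W^*(s)$.

The difficulty is that a few large residuals control the pseudo-observation. Variyath et al. (2010) mention using a trimmed mean in their simulations, although their theorems concern $\bar g$. In the same spirit, let $W^c$ be the adjusted statistic with pseudo-observation
$$-\frac{a_n}{n}\sum_{i=1}^n x_i\,\mathrm{clip}\{y_i-\mu(x_i^T\beta)\},$$
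where clip denotes projection onto $[-n^{1/3},n^{1/3}]$.

**Theorem 5.** *Assume (A), $\lambda_n\to\infty$ and $\lambda_n=o(n^{1/2})$.*

(i) *The statistic $W^c(\beta)$ is always finite. Suppose $a_n=o(n^{1/6})$ and $E\sup_{\beta\in\mathcal N}|y-\mu(x^T\beta)|^3<\infty$ for a neighbourhood $\mathcal N$ of $\beta_0$. With probability tending to one, $W^c=W^*$ on $\mathcal N$ and $W^c(s)\ge n^{1/2}$ for every false $s$. The criterion $W^c(s)+\lambda_n|s|$ is consistent.*

(ii) *If $\mu$ is bounded or linear, $W^*(s)+\lambda_n|s|$ is consistent without clipping.*

Part (ii) confirms the assertion of Variyath et al. (2010) for linear and logistic regression.

## 5. Examples

Case I in the simulations of Variyath et al. (2010) has four normal covariates and a Poisson or gamma-mixed Poisson response. Two slopes are nonzero, so EBIC with a usual adjustment is consistent by Theorem 4. If all four slopes are made nonzero, it is inconsistent. With a fifth relevant normal covariate, its probability of correct selection tends to zero.

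These models satisfy the hypotheses of their Theorem 3, with the envelope condition read in a neighbourhood of $\beta_0$, as in Qin and Lawless (1994). A global reading would exclude Poisson regression altogether.

Under such local conditions, compactness of the parameter set is not enough either. Let $X=(\xi,z)$, where $\Pr(\xi>u)=u^{-4}$ for $u\ge1$ and $z\sim N(0,I_{p-1})$ is independent of $\xi$. Given $X$, let $y$ be Poisson with mean $\exp(x^T\beta_0)$. Take the coefficient of $\xi$ negative and $d\ge4$. The negative coefficient ensures the local envelope conditions, and (A) holds.

**Proposition 1.** *In this model, take a usual adjustment and restrict $\beta$ to any set containing a neighbourhood of the intercept-only value $(\log Ey,0,\dots,0)$. The probability that EBIC selects a false model has a positive lower limit.*

## 6. Conclusions

In log-linear regression with a log-concave design, the three remedies considered here reduce the evidence against a false submodel with two or more covariates to the cost of deleting one observation. For the usual adjusted empirical likelihood, this cost has the same order as the BIC penalty. That produces the threshold in Theorem 3. Clipping the pseudo-observation preserves both existence and consistency.

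Apart from (3), the negative results are asymptotic. The configurations used in Theorem 1 are rare and convergence may be very slow, so we make no claim about the frequency of failure at a given sample size. For non-normal designs, the boundary $(d-1)\theta=1$ remains open.

## Appendix

Positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one.

Put $\psi(u)=\min(u^2,|u|)$ and $t_n=3a_nn^{-1/2}+n^{-1/4}$, so that $t_n\to0$. Let $\mathcal Q_n$ be the set of $q\in\mathbb R^n$ such that
$$|q_i-1|\le \epsilon_i+t_n\quad\text{for some }\epsilon_i\ge0\text{ with }\sum\psi(\epsilon_i)\le2n^{1/2}.$$
Since $\psi(w-1)\le4\phi(w)$, weights in (1) of cost at most $n^{1/2}$ have $(w_i-t)_{i\ge1}\in\mathcal Q_n$. If $q\in\mathcal Q_n$, then its positive part $q^+$ is also in $\mathcal Q_n$. We write $q=q^+-q^-$.

**Lemma 1.** *Assume (A) and fix $\delta_0>0$.*

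(a) *For iid $U_i$ with finite second moment, $\sup_{q\in\mathcal Q_n}\sum|q_i-1||U_i|=o_p(n)$.*

(b) *Whp, $|\sum q_ig_i(\beta)|\ge cn$ for all nonnegative $q\in\mathcal Q_n$ and all $\beta$ with $|\beta-\beta_0|\ge\delta_0$.*

(c) *Whp, for all such $\beta$,*
$$W\ge n^{1/2},\qquad Q\ge1,\qquad W^*\ge2L_n-3,\qquad W^b\ge\log n-C\log\log n.$$

(d) *$W^*(\beta_0)=O_p(1)$. If $\mu=\exp$ and $d\ge1$, then $W^*(\emptyset)\ge n^{1/2}$ whp.*

**Proof.** (a) Separating the terms with $\epsilon_i\le1$ from the others bounds the sum by
$$(2n^{1/2})^{1/2}\Big(\sum |U_i|^2\Big)^{1/2}+2n^{1/2}\max|U_i|+t_n\sum|U_i|=o_p(n).$$

(b) Let $u=(\beta-\beta_0)/|\beta-\beta_0|$. Monotonicity gives $-u^Tg_i(\beta)\ge h_i(u)-u^Tg_i(\beta_0)$, where
$$h_i(u)=\min\big[1,\ u^Tx_i\{\mu(x_i^T\beta_0+\delta_0u^Tx_i)-\mu(x_i^T\beta_0)\}\big]\in[0,1].$$
By (A), $Exx^T$ is positive definite. Hence $Eh_1(u)$ is positive and continuous on the unit sphere. The uniform law of large numbers gives $\inf_u\sum h_i(u)\ge2cn$ whp. By (a), both $\sum|q_i-1|$ and $\sum q_ig_i(\beta_0)$ are uniformly $o_p(n)$. Multiplying the inequality by $q_i\ge0$ and summing proves (b).

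(c) If $W<n^{1/2}$ or $Q<1$, there is a nonnegative solution in $\mathcal Q_n$, contrary to (b).

By (b) again, a solution in (1) of cost at most $n^{1/2}$ has some $w_i<t=e^{-L_n}w_0$. Its cost is therefore at least
$$2(-1-\log t)+2\phi(w_0)=2L_n+2(w_0-2-2\log w_0)\ge2L_n-3.$$
Since $L_n=o(n^{1/2})$, this proves the bound for $W^*$.

The constraint for $W^b$ is $\sum(w_i-t)g_i=0$, with
$$t=\{bw_{n+1}-(2+b)w_{n+2}\}/n.\tag{5}$$
Since $Q\ge1$, we have $b\le\sigma n^{1/2}$. A solution of cost at most $\log n$ thus has $|t|\le Cn^{-1/2}\log n$. By (b), some $w_i<t$, which gives the last bound.

(d) The substitution (4) and convexity of $\phi$ show that $W^*\le W$. Also $W(\beta_0)\to\chi^2_P$ in distribution (Owen, 1990).

For the empty model with intercept $\alpha$, part (a) gives, uniformly in $\alpha$ and $q\in\mathcal Q_n$,
$$n^{-1}\sum q_ig_i=E(xy)-e^\alpha Ex+(1+e^\alpha)o_p(1).$$
Here $Ey>0$, and $E(xy)$ is not a multiple of $Ex$ because the root $\beta_0$ is unique. Hence $|E(xy)-e^\alpha Ex|\ge c(1+e^\alpha)$, and whp there is no solution in $\mathcal Q_n$. □

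**Proof of Theorem 1.** We use the following standard fact (Lovász and Vempala, 2007; Kim and Samworth, 2016). In each dimension there are $r,c,C>0$ such that every log-concave density $F_*$ with mean zero and identity covariance satisfies
$$F_*(v)\ge c\quad(|v|\le r),\qquad F_*(v)\le Ce^{-c|v|}\quad(\text{all }v).\tag{6}$$
We also use that marginals of log-concave densities, and their one-dimensional survival functions, are log-concave.

Write $\Pr_0,E_0$ for probability and expectation under $f_0$. For a unit vector $u\in\mathbb R^p$ supported on $s$, define the cap
$$H_u=\{X:u^TX\ge z_n(u)\},\qquad \Pr\nolimits_0(H_u)=1/n.$$
Constants below do not depend on $n$, $u$ or the small number $\delta$ introduced in Step 2.

*Step 1: normalizing a cap.* Choose an affine bijection $T$ under which $f_0$, conditioned on $H_u$, has mean zero and identity covariance. After a rotation, $(TX)_1$ is an increasing affine function of $u^TX$.

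Let $F$ be $n$ times the density of $TX$ under $f_0$. Its restriction to $T(H_u)$ satisfies (6), so $T(H_u)\supset\{v_1\ge-r\}$. If $v_1<-r$, put $\ell=r/|v_1|$. Log-concavity gives $F(v)\le F(0)\{F(\ell v)/F(0)\}^{1/\ell}$. Consequently
$$F(v)\le C\exp(C|v_1|-c|v|)\qquad\text{for all }v.\tag{7}$$

Let $X^*=E(Xy)/Ey$. By (A), this is the mean of the density proportional to $e^{x^T\beta_0}f$. It therefore lies in the interior of the convex set $\{f_0>0\}$. Fix a closed ball $U$ about $X^*$ inside that interior. For large $n$, no cap meets $U$, because half-spaces meeting $U$ have probability bounded away from zero.

On $U$ we have $f_0\ge c\sup f_0$. Thus every $v\in T(U)$ satisfies $F(v)\ge cF(0)\ge c$ and $v_1<-r$. By (7),
$$v_1\le-c|v|\qquad(v\in T(U)).$$
Put $M=TX^*$ and $\omega=M/|M|$. Then $|M|\ge r$ and $\omega_1\le-c$.

The set $T(U)$ is symmetric about $M$, and $v_1$ is negative on it. Hence $|v_1|\le2|M_1|$ and $|v|\le C|M|$ on $T(U)$. It follows that the invertible linear map defined by $A(1,X)=(1,TX)$ satisfies
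$$\|A\|\le C|M|,\qquad A\,E(xy)=Ey\,(1,M).\tag{8}$$

*Step 2: a configuration in the cap.* Let $\zeta_1,\dots,\zeta_p$ be unit vectors forming a regular simplex centred at zero in the hyperplane $\{v_1=0\}$. Set
$$\rho=r/4,\qquad \gamma=\rho|\omega_1|\in[c,\rho],\qquad v^0=0,\qquad v^l=\rho(\omega+\zeta_l)\quad(1\le l\le p).$$
The matrix with columns $(1,v^l)$ has a uniformly bounded inverse, since $\gamma\ge c$. Moreover,
$$\sum_{l=0}^p\nu_l(1,v^l)=(1/|M|,\omega),\tag{9}$$
where $\nu_l=1/(p\rho)$ for $l\ge1$ and $\nu_0=1/|M|-1/\rho\in[-4/r,-3/r]$.

Write $V_i=TX_i$. For small $\delta$, the balls of radius $\delta$ about the $v^l$ are disjoint and lie in $\{|v|\le r\}$. Let $\mathcal E_u$ be the event that each ball contains exactly one $V_i$ and that $T(H_u)$ contains no others. Each ball has probability at least $c\delta^p/n$, and the cap has probability at most $C/n$. So, for large $n$,
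$$\Pr(\mathcal E_u)\ge c\delta^{pP}.\tag{10}$$

Put $B_0=\delta^{-1/2}$ and
$$R_u=\sum_{i:V_{i1}<-r}(1+|V_i|)e^{-B_0|V_{i1}|/2}.$$
For small $\delta$, integration of (7) gives $ER_u\le Ce^{-rB_0/4}$. Hence
$$\Pr(R_u>\delta)\le C\delta^{-1}\exp(-r\delta^{-1/2}/4).\tag{11}$$

*Step 3: solving the equations.* Whp,
$$\Big|n^{-1}\sum x_iy_i-E(xy)\Big|+n^{-1}\max|x_iy_i|\le\delta.$$
Suppose that this holds, together with $\mathcal E_u$ and $R_u\le\delta$. Let $i_l$ index the observation in the $l$th ball, and let $I=\{i_0,\dots,i_p\}$.

Put $\Lambda=n|M|Ey$. For $B\ge B_0$, define $\beta\in\Theta_s$ by
$$e^{x^T\beta}=\frac{\Lambda}{p\rho}\exp\big[B\{(TX)_1+\gamma+\delta\}\big],$$
and write $\mu_i=e^{x_i^T\beta}$. For $i\notin I$ we have $V_{i1}<-r$, so $V_{i1}+\gamma+\delta\le V_{i1}/2$. Using (8) and $R_u\le\delta$, we obtain
$$\Lambda^{-1}A\sum_{i\notin I}g_i(\beta)=(1/|M|,\omega)+O(\delta),$$
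uniformly in $B\ge B_0$. By (9), this vector equals $\sum_l\hat\nu_l(1,V_{i_l})$ for coefficients $\hat\nu_l=\nu_l+O(\delta)$.

Set $q_i=1$ for $i\notin I$, and $q_{i_l}=\Lambda\hat\nu_l/(\mu_{i_l}-y_{i_l})$. Then $\sum q_ig_i(\beta)=0$. We have $|y_i|\le C\delta\Lambda$ and
$$p\rho\mu_{i_0}/\Lambda\ge e^{B\gamma},\qquad 1\le p\rho\mu_{i_l}/\Lambda\le e^{2B\delta}\quad(l\ge1).$$
Therefore
$$-Ce^{-B\gamma}\le q_{i_0}<0,\qquad (1-C\delta)e^{-2B\delta}\le q_{i_l}\le1+C\delta\quad(l\ge1).$$

Take $B=\max\{B_0,\gamma^{-1}\log(C/\kappa)\}$. Then $q_{i_0}\ge-\kappa$ and $B\delta\le\delta^{1/2}+C\delta\log(C/\kappa)$. If $\delta$ is small enough in terms of $\eta$, the required bounds hold for all $\kappa\le1/2$. Together with (10) and (11), this proves the assertion for $|s|=1$.

*Step 4: many nearly disjoint caps.* Let $|s|\ge2$, and let $u$ range over a unit circle supported on $s$. Fix $u_0$ on this circle, and put
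$$\xi=u_0^TX-z_n(u_0),\qquad \Delta(u)=E_0(|\xi|\mid H_u).$$
The quantile $z_n(u)$ is continuous in $u$, and so is $\Delta(u)$ by dominated convergence.

Let $h>0$ be the distance from $z_n(u_0)$ to the median of $u_0^TX$ under $f_0$. Then $\Delta(-u_0)\ge h$. Log-concavity of the survival function gives
$$\Pr\nolimits_0(\xi>z\mid H_{u_0})\le\exp\{-z\log(n/2)/h\}\qquad(z\ge0).$$
Thus $\Delta(-u_0)/\Delta(u_0)\ge\log(n/2)$. Given $N$ and $\varepsilon\in(0,1/2)$, for large $n$ we can therefore choose $u_1,\dots,u_N$ with $\Delta(u_j)=\varepsilon^{-2j}\Delta(u_0)$.

Every real variable $Y$ with a log-concave density satisfies $\Pr(|Y|\le\varepsilon E|Y|)\le C\varepsilon$. Indeed, scale $Y$ to unit variance and put $m=|EY|$. Then $E|Y|\le1+m$, and (6) bounds the probability by $C\varepsilon(1+m)e^{-c(m-1)/2}\le C\varepsilon$.

For $j<k$, take $z=\Delta(u_j)/\varepsilon\le\varepsilon\Delta(u_k)$. Markov's inequality and the preceding bound give
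$$n\Pr\nolimits_0(H_{u_j}\cap H_{u_k})\le\Pr\nolimits_0(|\xi|>z\mid H_{u_j})+\Pr\nolimits_0(|\xi|\le z\mid H_{u_k})\le C\varepsilon.$$

*Step 5: one cap succeeds.* Let $O$ be the union of these pairwise intersections. The sample meets $O$ with probability at most $CN^2\varepsilon$.

Remove $O$ from each cap and from its $P$ distinguished regions. This leaves $N(P+1)$ disjoint cells, each of probability $O(1/n)$. Their counts are within $o(1)$ in total variation of independent Poisson variables. If $\varepsilon$ is small in terms of $N$ and $\delta$, each distinguished cell retains probability at least $c\delta^p/n$.

The probability that none of the events $\mathcal E_{u_j}\cap\{R_{u_j}\le\delta\}$ occurs therefore has upper limit at most
$$(1-c\delta^{pP})^N+CN^2\varepsilon+CN\delta^{-1}\exp(-r\delta^{-1/2}/4).$$
Take $N=\lceil\delta^{-pP-1}\rceil$. Let $\varepsilon\to0$ and then $\delta\to0$. The bound tends to zero, and Step 3 completes the proof. □

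**Proof of Theorem 2.** A false $\Theta_s$ lies at positive distance from $\beta_0$. Lemma 1(c) therefore gives all the lower bounds. For the upper bounds, work on the event of Theorem 1.

Take $\kappa=e^{-L_n}/2$ and use (4). One weight lies in $[t/2,t]$, $p$ lie in $[\kappa^\eta,1+\eta]$, and the others equal one. Hence
$$W^*(s)\le2(1+p\eta)L_n+C.\tag{12}$$

For $Q$, take $\kappa=\eta\le1/2$. Whether $s$ is true or false,
$$Q(s)\le(1+\eta)^2+p\max(\eta,1-\eta^\eta)^2.$$

For $W^b$, take $\kappa=n^{-1/2}/\log n$. At the resulting $\beta$ we have $1\le Q(\beta)\le4P$, so $b$ is of exact order $n^{1/2}$. In (5), choose $w_{n+2}=1$ and $w_{n+1}=2+2/b$, which gives $t=b/n$. The weights $w_i=t+(1-t)q_i$ are positive for large $n$. Their total cost is at most $\{1+p\eta+o(1)\}\log n$.

Letting $\eta\to0$ proves the theorem. □

**Proof of Theorem 3.** By Lemma 1, $IC(s_0)=d\lambda_n+O_p(1)$. Since $W^*\ge0$, whp no proper superset of $s_0$ is selected. Also whp, $IC(\emptyset)\ge n^{1/2}$ and
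$$IC(s)\ge2L_n-3+\lambda_n|s|\qquad\text{for every false }s.\tag{13}$$
These bounds prove (i), where $\lambda_n=O(L_n)=o(n^{1/2})$.

Every true submodel has $IC\ge d\lambda_n$. For a singleton, (12) holds with probability bounded away from zero. Taking $\eta$ small proves (ii).

In (iii), every pair has $IC=2L_n\{1+o_p(1)\}+2\lambda_n$. Whp this is below $d\lambda_n$, and below the bound (13) for every $|s|\ge3$.

Finally, (13) holds for every $d$ and gives consistency when $\lambda_n=o(L_n)$. Otherwise $\lambda_n/(2L_n)$ has a positive, possibly infinite, limit along a subsequence. Apply (iii) along that subsequence to a Poisson model with normal covariates and large $d$. □

**Proof of Theorem 4.** Write $L=L_n\sim\log n$.

*Properties of $D$.* Almost surely, any $P$ of the vectors $e,v_1,v_2,\dots$ are linearly independent. Hence $(P,P)$ is feasible, and every feasible pair has $m\ge P\ge3$. It follows that
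$$1+\frac{G_3-G_2}{G_3-G_1}\le D\le P.$$
In particular, $D>1$ and $\pi<1$.

The pair $(1,P)$ is feasible when $Z_1$ is in the convex hull of $Z_2,\dots,Z_P$. This event has positive probability. Independently, the sum in (2) for this pair is below $1/2$ with positive probability. Thus $\pi>0$.

Values of $D$ below 2 come from $j=1$. For $j=1$ and $m\ge P$, the expression in (2) increases with $m$ and has a continuous distribution for each $m$. So $D$ has no atom below 2.

*Extreme value coordinates.* Assume $d\ge2$. Fix a covariate and a sign, and let $\xi$ be the signed, standardized covariate. An affine change of coordinates takes $X$ to $(\xi,z)\sim N(0,I_p)$.

Order the observations by decreasing $\xi_i$. Define $\tau_n$ by $\Pr(\xi>\tau_n)=1/n$, and put
$$G_{ni}=\tau_n(\tau_n-\xi_i),\qquad v_{ni}=(1,G_{ni},z_i),\qquad \Lambda=n\tau_n^2Ey.$$
The Poisson limit for normal extremes gives $(v_{ni})_i\to(v_i)_i$ in finite-dimensional distributions (Resnick, 1987). The limits for the $2p$ choices of covariate and sign are independent. Indeed, any two of these variables have correlation below one, so for fixed $K$ they both exceed $\tau_n-K/\tau_n$ with probability $o(1/n)$.

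The points $G_{ni}$ have intensity at most $Ce^g\,dg$. Hence $S_n=\sum_ie^{-2G_{ni}}|v_{ni}|$ is tight.

Parameters with a slope of the chosen sign give $\mu_i=\exp(\alpha-BG_{ni})$, with $\alpha\in\mathbb R$ and $B\ge0$. By Lemma 1(a), uniformly over $q\in\mathcal Q_n$, the constraint reads
$$\sum q_i\mu_iv_{ni}=\sum q_iy_iv_{ni}=\Lambda\{e+o_p(1)\}.\tag{14}$$

Passing to subsequences and using Skorokhod representation, we may assume that these convergences hold almost surely for all $2p$ choices. We may likewise assume that $S_n$ is bounded, that $\max|y_i|=o(n)$, and that Lemma 1(b) and $\max|x_i|\le L$ hold eventually. Fix such an outcome; constants may now depend on it. Let $W^+$ be the infimum of $W^*$ over $(\alpha,B)$. It suffices for (i) to show that $W^+/(2L)\to D$.

*Upper bound.* Let $(j,m)$ be feasible. A representation of $e$ has at least $P$ nonzero coefficients, and the corresponding vectors span $\mathbb R^P$. After a perturbation, we may assume $\nu_i>0$ for all $j<i\le m$.

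If $j<m$, take $B=L/(G_{nm}-G_{nj})$ and choose $\alpha$ so that $\mu_m=\Lambda L$. If $j=m$, take $B=L^2$ and $\mu_m=\Lambda Le^L$. In both cases
$$\sum_{i>m}\mu_i|v_{ni}|\le\mu_m e^{-(B-2)(G_{n,m+1}-G_{nm})}e^{2G_{nm}}S_n=o(\Lambda).$$
Hence
$$\Lambda^{-1}\sum_{i>m}(y_i-\mu_i)v_{ni}=\sum_{i\le m}\nu_{ni}v_{ni}$$
for some $\nu_{ni}\to\nu_i$.

Set $q_i=\Lambda\nu_{ni}/(\mu_i-y_i)$ for $i\le m$, and $q_i=1$ otherwise. These weights solve the constraint. For $i\le j$ we have $q_i=o(e^{-L})$. For $j<i\le m$ we have $0<q_i<1$ and
$$-L^{-1}\log q_i\to(G_m-G_i)/(G_m-G_j).$$
Using (4) and taking the infimum over feasible pairs gives $\limsup W^+/(2L)\le D$.

*Lower bound.* Consider solutions in (1) whose cost divided by $2L$ converges to $K<\infty$ along a subsequence. Then all $w_i\le CL$ and $t\le CLe^{-L}$. With $q_i=w_i-t$, we have, uniformly in $i$ and $h$,
$$q_i\le e^{-h}\quad\Longrightarrow\quad\phi(w_i)\ge\min(L,h)-o(L).\tag{15}$$
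In particular, the number of negative $q_i$ is bounded.

We first show that $B\ge cL$. Put $N_\pm=\sum q_i^\pm\mu_i$. Lemma 1(b) gives $|\sum q_i^-g_i|=|\sum q_i^+g_i|\ge cn$. Since $q_i^-\le t$ and $|x_i|\le L$, this implies $N_-\ge cn/L$. The intercept equation gives $N_+=N_-+O(n)\le CLN_-$. Also $N_-\le Ct\mu_1$. Therefore
$$q_i\le CL^2\exp\{-L+B(G_{ni}-G_{n1})\}.$$
If $B/L\to0$ along a further subsequence, (15) would charge every fixed index $2L-o(L)$, contradicting $K<\infty$. Thus $B\ge cL$.

Define $\ell_n$ by $\max_i|q_i|\mu_i=e^{\alpha-B\ell_n}$, and put
$$\nu_{ni}=q_ie^{B(\ell_n-G_{ni})},\qquad\text{so that }\max_i|\nu_{ni}|=1.$$
By (15),
$$\phi(w_i)\ge\min\{L,B(\ell_n-G_{ni})\}-o(L).\tag{16}$$
It follows that $\ell_n$ is bounded above. Since $|q_i|\le CL$, we also have $\ell_n\ge G_{n1}-o(1)$.

Pass to a subsequence with $\ell_n\to\ell$, and put $m=\max\{i:G_i\le\ell\}$. Boundedness of $S_n$ and $B\ge cL$ give $\sum_{i>m}|\nu_{ni}||v_{ni}|\to0$. Along a further subsequence, (14) yields
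$$\sum_{i\le m}\nu_iv_i=\varrho e,\qquad \max_{i\le m}|\nu_i|=1,\qquad 0\le\varrho<\infty.$$
The first coordinate gives $\sum\nu_i=0$. Let $j$ be the last index with $\nu_j<0$.

If $\varrho>0$, then $(j,m)$ is feasible. If $\varrho=0$, more than $P$ coefficients are nonzero, and the corresponding vectors span $\mathbb R^P$. Express $e$ in those vectors and add a large multiple of the relation $\sum\nu_iv_i=0$. This again shows that $(j,m)$ is feasible.

Eventually $-t\le q_j<0$, so $B(\ell_n-G_{nj})\ge L-o(L)$. By (16), each $i\le j$ contributes at least 1 to $K$. Each $j<i\le m$ contributes at least
$$\frac{\ell-G_i}{\ell-G_j}\ge\frac{G_m-G_i}{G_m-G_j}.$$
Thus $K\ge D$, which proves (i).

*Selection.* For $d\le1$, consistency follows from (13) and Lemma 1(d). Theorem 3 covers $d=2$ and $d\ge4$.

For $d=3$, $IC(s_0)/\log n\to3$. Each singleton has limit $1+2\min(D,D')>3$. Every other competitor has $IC\ge\{4-o_p(1)\}\log n$. This proves (ii).

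For $d\ge4$, the minimum of $IC/\log n$ over all non-singletons tends to 4. In the limit, a singleton therefore wins exactly when one of the $2p$ independent copies of $D$ is below $3/2$. Ties in this range have probability zero, and symmetry gives (iii). □

**Proof of Theorem 5.** (i) Each clipped residual is the original residual times some $\chi_i\in(0,1]$. The constraint is $\sum(w_i-t\chi_i)g_i=0$, which is solved by $w_i=t\chi_i$. So $W^c$ is finite.

The moment condition makes the largest residual over $\mathcal N$ of order $o_p(n^{1/3})$. Whp no clipping occurs there, and in particular $W^c(\beta_0)=O_p(1)$.

Suppose that a false submodel has a solution of cost at most $n^{1/2}$. Then $(w_i)_{i\ge1}\in\mathcal Q_n$ and $w_0\le3n^{1/2}$. Whp, Lemma 1(b) would give
$$cn\le\Big|\sum w_ig_i\Big|\le tn^{1/3}\sum|x_i|\le Ca_nn^{5/6}=o(n),$$
which is impossible. Consistency follows.

(ii) For a solution in (1) of cost at most $n^{1/2}$, we have $\sum q_i^+g_i=\sum q_i^-g_i$ with $q_i^-\le t_n$. If $\mu$ is bounded, the right side is uniformly $o_p(n)$. On a false submodel this contradicts Lemma 1(b).

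If $\mu$ is linear, the right side is $o_p(n)|\beta-\beta_0|$ uniformly on a false submodel. In the proof of Lemma 1(b), $h_i(u)$ may then be multiplied by $|\beta-\beta_0|/\delta_0$. The left side thus has norm at least $cn|\beta-\beta_0|$, again a contradiction. In both cases $W^*(s)\ge n^{1/2}$ whp for every false $s$, and consistency follows. □

**Proof of Proposition 1.** Choose $\alpha<\log Ey$ with $(\alpha,0,\dots,0)$ interior to the parameter set. Put
$$\vartheta=Ey-e^\alpha>0,\qquad z^*=E\{z(y-e^\alpha)\}/\vartheta,\qquad V_i=(n^{-1/4}\xi_i,z_i).$$
With the $\zeta_l$ from the proof of Theorem 1, let $v^0=(2,z^*)$ and $v^l=(1,z^*)+\zeta_l$. The vectors $(1,v^l)$ form a basis, and
$$-(1,v^0)+\frac2p\sum_{l=1}^p(1,v^l)=(1,0,z^*).$$

Fix a small $\delta\le1/4$. Consider the event that each ball of radius $\delta$ about a $v^l$ contains exactly one $V_i$, and that all other observations have $V_{i1}<1/2$. By the Poisson limit, its probability converges to a positive number.

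Take $\mu_i=\exp\{\alpha+(1+2\delta)(\log n)V_{i1}\}$. The slope on $\xi$ tends to zero, so this parameter is eventually allowed. When $V_{i1}\le(\log n)^{-2}$, we have $\mu_i-e^\alpha=O(1/\log n)$. The expected number of observations with $(\log n)^{-2}<V_{i1}<1/2$ is $O(\log^8n)$, and each has $\mu_i\le Cn^{3/4}$. Hence
$$\sum_{V_{i1}<1/2}(y_i-\mu_i)(1,V_i)=n\vartheta\{(1,0,z^*)+o_p(1)\}.$$

For large $n$, the observation near $v^0$ has $\mu_i\ge cn^{2+\delta}$. The other $p$ distinguished observations have $cn^{1+\delta/2}\le\mu_i\le Cn^{1+4\delta}$. Solving as in Step 3 gives one weight in $[-Cn^{-1-\delta},0)$ and $p$ weights in $[cn^{-4\delta},1]$.

By (4), the model containing only $\xi$ then has $IC\le\{3+8p\delta+o(1)\}\log n$. For small $\delta$ this is below $4\log n$, and hence below the criterion of every true submodel. □
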